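# Extremum Seeking under Ergodic Measurement Noise and the Price of Plant Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much an unknown stable plant costs an extremum seeking controller when the measurement noise is bounded, stationary and ergodic. The plants are nonlinear and of unrestricted order, their inputs lie in a ball of $\mathbb R^d$, and their smooth equilibrium maps have a unique, interior, nondegenerate global minimum. Performance is the expected steady-state loss accumulated over $T$ steps, in the worst case over plants and noises. Firstly, suppose that step responses and their input gradients settle at rate $r(L)$, and that $L$-step averages of the noise have mean square at most $v(L)$, where $v$ is nonincreasing, $Lv(L)$ is nondecreasing and $r^2=O(v)$. We prove that the least loss of any controller has order $\inf_L\{\sqrt{Lv(L)T}+Tr(L)^2\}$. Secondly, for time constant $\tau$ and noise of mean square at most $\sigma^2$, the order is $d\sigma\sqrt{\tau T\ln T}$, whereas the static model predicts $\sqrt T$. The leading constant is at most $1/2$ for a known horizon and $1/\sqrt2$ for an unknown one, and both values become exact as the amplitude bound on the noise grows relative to $\sigma$. Finally, we give a stochastic extremum seeking algorithm that meets these two bounds, needs only $d$ and $\tau$, and whose estimate converges with probability one.

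## I. Introduction

Singular perturbation is the standard way of carrying extremum seeking (ES) from static maps to dynamical plants. The plant is replaced by its equilibrium map, an optimizer is designed for that map, and the loop is run slowly enough for the replacement to be harmless. The method underlies the stability proof of Krstić and Wang [15] and, in the form of a waiting time, sampled-data ES ([24], [14]). Since slowness is its main drawback, faster schemes have been developed for structured plants ([17], [11]). Guarantees are also available under measurement noise ([22], [14]), under process noise [12], and in nonasymptotic form [13]. These works analyze particular controllers and leave open how much of the slowness is unavoidable.

In [16], Liu and Krstic study discrete-time stochastic ES with bounded ergodic measurement noise. They prove weak stability for a static map and for the reduced model of a nonlinear plant. They leave two problems open: stronger convergence, and a proper singular perturbation analysis of the whole closed loop.

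For static maps, such general noise is harmless. Randomized probing gives gradient estimates whose bias does not depend on the noise ([19], [10]). For smooth strongly convex maps, a cumulative loss of order $\sqrt T$ is attainable under any noise that has bounded second moments and is independent of the probing [1]. This order is already optimal for white noise [20]. The reduced model therefore suggests a $\sqrt T$ law for stable plants as well.

In this paper we show that this prediction fails and find the correct law. We consider plants of unrestricted order with a smooth equilibrium map and a unique nondegenerate interior global minimum. Under the assumptions of Section II we obtain four results.

(i) For a settling rate $r$ and a noise averaging rate $v$ with $r^2=O(v)$, the minimax loss has order
$$\inf_{L\ge1}\big\{\sqrt{Lv(L)T}+Tr(L)^2\big\}.$$
For example, plants that settle like $L^{-1/2}$ cost $T^{1/2}$ under weakly dependent noise and $T^{2/3}$ under general bounded ergodic noise.

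(ii) For exponential settling and general bounded ergodic noise, the minimax loss is at most $(\frac12+o(1))d\sigma\sqrt{\tau T\ln T}$. This order is exact for every amplitude bound, and the constant is exact in the limit of a large bound.

(iii) One fixed noise forces nearly the whole logarithmic penalty. Also, under general bounded ergodic noise, no controller has optimal order for two different polynomial settling rates.

(iv) The bound in (ii) is attained by an algorithm that waits for the plant to settle. We analyze it on the full closed loop, and its estimate converges almost surely.

Thus, in the worst case, a plant in ergodic noise yields one useful measurement per settling time. Fast dither, identification and nonlinear filtering cannot improve on this.

The closest lower bound we know is that of Cesa-Bianchi, Gentile and Mansour [3] for finite-armed bandits. There an adversary spreads each loss over $L$ rounds in a time-varying way and multiplies the regret by $\sqrt L$. Here the plant is time invariant, and the noise is additive, stationary and independent of the controller. Minimax identification rates are known to depend on the decay of the impulse response [8]. For known linear dynamics, bandit control has regret $\sqrt T$ up to logarithms [23]. For a scalar memoryless model with independent Gaussian noise, Gradina [9] gives sharp constants, including a factor $\sqrt2$ for tapered probing.

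Our hard noise adapts Voss's generator of $1/f$ noise [5] and is related to the multiscale random walk of [4]. The sharp lower bounds use the van Trees method [7].

Section II formulates the problem. Section III states the general results. Section IV presents the algorithm for exponentially stable plants, and Section V concludes. All proofs are in the Appendix.

*Notation.* $|\cdot|$ is the Euclidean norm, and $|x|_H^2=x^\top Hx$. Derivatives are measured in operator norm. The letters $c,C$ denote positive constants that do not depend on time. We write $\asymp$ for equality up to such constants.

## II. Problem Formulation of Extremum Seeking under Ergodic Noise

Consider the plant
$$x_{k+1}=f(x_k,\theta_k),\qquad y_k=h(x_k)+W_k,\qquad k=0,1,\ldots \tag{1}$$
The state lies in an arbitrary measurable space $X$, and the input lies in the closed unit ball $\Theta\subset\mathbb R^d$. Any inner feedback law is absorbed in $f$. A *controller* chooses $\theta_k$ as a measurable function of $y_0,\ldots,y_k$ and of a random seed that is independent of the noise.

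Let $\varphi_L(x,\theta)$ be the value of $h$ after $\theta$ has been held for $L$ steps from the state $x$. Fix constants $B\ge2$ and $M>0$, and a positive nonincreasing sequence $r(L)\to0$. Fix also a positive nonincreasing sequence $v(L)\le M^2$ such that $Lv(L)$ is nondecreasing.

**Assumption 1.** There is an equilibrium map $\varphi$ such that, for all $x\in X$, $\theta\in\Theta$ and $L\ge1$,
$$|\varphi_L(x,\theta)-\varphi(\theta)|\le r(L),\qquad |\nabla_\theta\varphi_L(x,\theta)-\nabla\varphi(\theta)|\le r(L).$$

**Assumption 2.** The map $\varphi$ is $C^3$, and it and its first three derivatives are bounded by $B$ on $\Theta$. There is a point $\theta^*$ with $|\theta^*|\le1-1/B$ such that
$$\varphi(\theta)-\varphi(\theta^*)\ge|\theta-\theta^*|^2/B\qquad\text{on }\Theta .$$

**Assumption 3.** The noise is stationary and ergodic, $|W_k|\le M$, and
$$E\Big(\frac1L\sum_{k=1}^LW_k\Big)^2\le v(L)\qquad\text{for all }L\ge1 .$$

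No convexity is assumed. We write $\varphi^*=\varphi(\theta^*)$ and $H=\nabla^2\varphi(\theta^*)$. The loss of a controller is
$$R_T=E\sum_{k=0}^{T-1}\big(\varphi(\theta_k)-\varphi^*\big). \tag{2}$$
Let $\bar R_T$ be its supremum over all plants, initial states and noises that satisfy Assumptions 1–3. Let $R_T^*$ be the infimum of $\bar R_T$ over all controllers, which may depend on $T$.

*Remark 2.1.* Assumption 1 covers the usual smooth plants. Let $f,h$ be smooth, and let $X\subset\mathbb R^n$ be compact and invariant under all inputs. Suppose that, for each $\theta$, a smoothly varying equilibrium $l(\theta)$ attracts $X$, and that its Jacobian has spectral radius below $e^{-1/\tau}$.

Near each equilibrium, $f$ contracts in a suitable norm. Compactness gives a common factor $\varrho<e^{-1/\tau}$ and a common entry time, so $|x_L-l(\theta)|\le C\varrho^L$. The sensitivity error $\partial_\theta x_L-l'(\theta)$ obeys the linearized recursion with forcing $O(\varrho^L)$, and is therefore $O(L\varrho^L)$. Hence Assumption 1 holds with $r(L)=Be^{-L/\tau}$ for large $B$.

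*Remark 2.2.* The sequence $v$ is a rate in the mean ergodic theorem. The choice $v(L)=\sigma^2/L$ describes white or weakly dependent noise, and $v(L)=\sigma^2L^{-\gamma}$ with $0<\gamma<1$ describes long memory. The choice $v\equiv\sigma^2$ only requires $EW_k^2\le\sigma^2$. This is the stationary bounded ergodic class, with no rate, that corresponds to the noise model of [16].

*Remark 2.3.* The reduced model in [16, Sec. V] does not describe the closed loop considered there. In that loop, the plant state, the washout state and the noise are independent of the centered dither sample that demodulates them. For bounded $h$ the demodulated signal thus has mean zero, and the mean of the parameter estimate does not depend on the plant. The gradient term appears only after the quasi-steady-state substitution, which makes the state depend on that dither sample. The theorem in [16] is stated only for the reduced model, so this observation does not contradict it.

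## III. Statements of General Results on the Optimal Loss

All lower bounds use one family of plants. For an integer $L\ge1$ and $z\in\mathbb R^d$, let $\Sigma_z$ be the plant whose state stores the last $L$ inputs and whose output is
$$y_k=\tfrac12|\theta_{k-1}|^2+\bar g_k+W_k,\qquad g_k=-z\cdot\theta_k,\qquad \bar g_k=\frac1L\sum_{j=1}^Lg_{k-j}. \tag{3}$$
It starts with $\theta_k=0$ for $k<0$. Its equilibrium map is $\frac12|\theta-z|^2-\frac12|z|^2$. Both errors in Assumption 1 are at most $2|z|$, and they vanish after $L$ steps. Hence $\Sigma_z$ satisfies Assumptions 1 and 2 whenever $2|z|\le\min\{r(L),1\}$.

The idea is to pass the noise through the same filter as $g$. If $W$ were the moving average of $\sigma\sqrt L\,\xi_k$, with $\xi$ standard white noise, its variance would be only $\sigma^2$. Yet the controller would learn no more than from a static map with noise variance $\sigma^2L$. The amplitude of that noise grows with $L$, so we construct a bounded substitute.

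Let $q$ be a smooth even density with support in $[-b,b]$, unit variance and finite Fisher information $I$. Let $\xi_{i,t}$ be independent variables with density $q$. Write $L=K2^p$, and let the phase $U$ be independent of $\xi$ and uniform modulo $2^p$. Denote by $[k]_i$ the largest $t\le k$ with $t+U\in2^i\mathbb Z$. For amplitudes $\alpha_0,\ldots,\alpha_p>0$, define
$$W_k=\sum_{i<p}\alpha_i\,\xi_{i,[k]_i}+\frac{\alpha_p}{\sqrt K}\sum_{j=0}^{K-1}\xi_{p,[k]_p-j2^p}, \tag{4}$$
$$\kappa^{-2}=I\Big(\frac1{L\alpha_p^2}+\frac4{L^2}\sum_{i<p}\frac{2^i}{\alpha_i^2}\Big). \tag{5}$$
The next lemma shows that $\kappa$ acts as an effective noise level.

**Lemma 1.** *The noise (4) is bounded, stationary and ergodic. For each value of $U$ there are linear functionals $F_{i,t}$, indexed by $0\le i\le p$ and $t+U\in2^i\mathbb Z$, such that $F_{i,t}(g)$ involves only $g_k$ with $k<t$, and:*

*(i) for every sequence $g$, the sum $\bar g_k+W_k$ equals the right side of (4) with $\xi_{i,t}$ replaced by $Z_{i,t}=\xi_{i,t}+F_{i,t}(g)$;*

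*(ii) for every sequence $u$ and every $T$,*
$$I\sum_i\sum_{t\le T}F_{i,t}(u)^2\le\kappa^{-2}\sum_{k<T}u_k^2 .$$

*Proof.* See Appendix A.

**Lemma 2.** *Let the noise be (4). Let $|z|=\varepsilon\in(0,1/2]$ and $\mathcal E=\frac14\min\{\kappa^2/\varepsilon^2,T\varepsilon^2\}$. A controller with $R_T\le\mathcal E/8$ on $\Sigma_0$ has $R_T\ge T\varepsilon^2/16$ on $\Sigma_z$. Consequently, every controller has*
$$R_T\ge\tfrac1{128}\min\{\kappa\sqrt T,\ Tr(L)^2,\ T\} \tag{6}$$
*on some plant that satisfies Assumptions 1 and 2.*

*Proof.* See Appendix B.

### A. Optimal loss for general settling and averaging rates

Define
$$\Psi_T=\inf_{L\ge1}\big\{\sqrt{Lv(L)T}+Tr(L)^2\big\}.$$

**Theorem 3.** *Consider system (1) under Assumptions 1–3. Suppose that $r(L)^2\le C_0v(L)$ for some $C_0$ and all $L$. Then, for all large $T$,*
$$c\,\Psi_T\le R_T^*\le C\,\Psi_T .$$
*The lower bound does not need the condition $r^2\le C_0v$.*

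*Proof.* See Appendix C.

*Remark 3.1.* For $v(L)=\sigma^2L^{-\gamma}$, Theorem 3 gives the following orders. The second row requires $2\beta\ge\gamma$.

| Settling rate | $\gamma=1$ | $0<\gamma<1$ | $\gamma=0$ |
|---|---|---|---|
| $r=Be^{-L/\tau}$ | $\sqrt T$ | $\sqrt T(\ln T)^{(1-\gamma)/2}$ | $\sqrt{T\ln T}$ |
| $r=BL^{-\beta}$ | $\sqrt T$ | $T^{(2\beta+1-\gamma)/(4\beta+1-\gamma)}$ | $T^{(2\beta+1)/(4\beta+1)}$ |

A static map has order $\sqrt T$ in every column. The penalty therefore comes from the combination of plant memory and noise memory.

### B. Sharp constants for exponentially stable plants

Define
$$\Phi_T=\tfrac12\,d\sigma\sqrt{\tau T\ln T}.$$

**Theorem 4.** *Consider system (1) under Assumptions 1–3 with $r(L)=Be^{-L/\tau}$ and $v\equiv\sigma^2$. There is a universal function $\chi:[1,\infty)\to(0,1]$, with $\chi(m)\to1$ as $m\to\infty$, for which the following hold.*

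*(i) The minimax loss satisfies*
$$\chi(M/\sigma)\le\liminf_{T\to\infty}\frac{R_T^*}{\Phi_T}\le\limsup_{T\to\infty}\frac{R_T^*}{\Phi_T}\le1 .$$

*(ii) Every controller that does not depend on $T$ satisfies*
$$\limsup_{T\to\infty}\frac{\bar R_T}{\Phi_T}\ge\sqrt2\,\chi(M/\sigma),$$
*and there is such a controller with $\limsup_T\bar R_T/\Phi_T\le\sqrt2$.*

*Proof.* See Appendix D.

*Remark 3.2.* We have $\Phi_T=d\sigma\sqrt{\bar LT}$, where $\bar L=\frac\tau4\ln T$ is the time needed to settle to accuracy $T^{-1/4}$. In this sense the correct reduced model is the static map with its noise power multiplied by the settling time. Neither $B$ nor the Hessian enters the leading term.

### C. Results for a fixed noise and for an unknown settling rate

The hard noise above depends on $T$. The next theorem shows that this dependence matters little.

**Theorem 5.** *Let the plants range over Assumptions 1 and 2. In each case below there is a single noise satisfying Assumption 3, independent of $T$, for which the stated bound holds for every controller and all large $T$.*

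*(i) If $r(L)=Be^{-L/\tau}$ and $v\equiv\sigma^2$, some plant has $R_T\ge c\sqrt{T\ln T}/(\ln\ln T)^2$.*

*(ii) If $v(L)=\sigma^2L^{-\gamma}$ with $0<\gamma<1$, some plant has $R_T\ge c\Psi_T$.*

*Proof.* See Appendix E.

The plant $\Sigma_0$ is a static quadratic map read one step later. Let $R_T^0$ be the loss of a controller on $\Sigma_0$, in the worst case over noises.

**Theorem 6.** *Consider system (1) under Assumptions 1–3 with $v\equiv\sigma^2$. The controller may depend on $T$. For all large $T$:*

*(i) if $r(L)=Be^{-L/\tau}$ and $R_T^0=O(\sqrt T)$, then $\bar R_T\ge c\sqrt T\ln T$;*

*(ii) if $r(L)=BL^{-\beta}$ and $R_T^0=O(T^a)$ with $0<a<\frac{2\beta+1}{4\beta+1}$, then $\bar R_T\ge cT^{1-2\beta a/(2\beta+1)}$.*

*Proof.* See Appendix F.

*Remark 3.3.* By (i), a design that has optimal order for the static model pays the square of the necessary factor $\sqrt{\ln T}$ on dynamical plants. The exponent in (ii) exceeds the optimal exponent $\frac{2\beta+1}{4\beta+1}$. Since $\Sigma_0$ belongs to every class, no controller has optimal order for two different values of $\beta$.

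## IV. Stochastic Extremum Seeking Algorithm for Exponentially Stable Plants

The algorithm combines a waiting time [24], one-measurement random probing [21], Newton scaling [6], and a self-normalized amplitude in the spirit of [2]. Rare global searches, which we call *surveys*, locate the right basin and estimate the Hessian.

A survey with mesh $\eta$ and dwell $L$ consists of $N$ trials. Each trial draws a uniform point of $\Gamma=\Theta\cap\eta\mathbb Z^d$, holds it for $L$ steps, and reads the output. For $\vartheta\in\Gamma$, let $\hat\varphi(\vartheta)$ be $|\Gamma|/N$ times the sum of the readings taken at $\vartheta$. The survey returns a minimizer $\bar\theta$ of $\hat\varphi$ and the matrix $\hat H$ of second forward difference quotients of $\hat\varphi$ at $\bar\theta$.

**Lemma 7.** *Consider system (1) under Assumptions 1–3, with readings taken at deterministic times.*

*(i) If $\eta$ is small and $r(L)\le\eta^3$, then a survey gives $|\bar\theta-\theta^*|+|\hat H-H|\le C\eta$, except with probability at most $2(3/\eta)^d\exp(-cN\eta^{2d+6})$.*

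*(ii) Let $\mathcal F$ be generated by the whole noise path and the controller's past draws. Let $\theta$, $\zeta$, $a>0$ and a bounded symmetric matrix $A$ be $\mathcal F$-measurable. Draw $s$ uniformly from $\{-1,1\}^d$ and hold the input $\theta+aAs$, assumed to lie in $\Theta$ for every $s$. If $Y$ is an average of outputs read after at least $L$ steps of this hold, then*
$$a^{-1}E[s(Y-\zeta)\mid\mathcal F]=A\nabla\varphi(\theta)+O\big(a^2+r(L)\big).$$

*Proof.* See Appendix G.

Fix $\Lambda\ge1$. Start from any $\hat\theta_1$, with $\zeta_1=0$ and $S_1=1$. Put
$$m_i=\big\lceil\sqrt{\ln(i+1)}\big\rceil,\qquad L_i=\big\lceil\tfrac\tau4\ln i\big\rceil+m_i .$$
Round $i$, with $2^j\le i<2^{j+1}$, has four steps.

1. If $i=2^j$, run a survey with mesh $\eta_j=1/(j+2)$, dwell $j+2$ and $(j+2)^{2d+8}$ trials. Set $A=\hat H^{-1/2}$, or the identity if $\hat H$ is undefined or not positive definite.
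2. If $|\hat\theta_i-\bar\theta|>\sqrt{\eta_j}$, reset $\hat\theta_i$ to $\bar\theta$.
3. Draw $s_i$ uniformly from $\{-1,1\}^d$ and put $a_i^2=\Lambda\sqrt{S_i/2}\,/\,i$. Hold the projection of $\hat\theta_i+a_iAs_i$ onto $\Theta$ for $L_i+m_i$ steps. Let $Y_i$ be the average of the last $m_i$ outputs.
4. With $e_i=Y_i-\zeta_i$, update
$$\hat\theta_{i+1}=\hat\theta_i-\frac{e_i}{2ia_i}As_i,\qquad \zeta_{i+1}=\zeta_i+\frac{e_i}i,\qquad S_{i+1}=S_i+e_i^2. \tag{7}$$

Below, $\hat\theta_i$ always denotes the value after step 2. The algorithm does not use $B$, $M$, $\sigma$, $H$ or the order of the plant.

**Theorem 8.** *Consider system (1) in closed loop with this algorithm, under Assumptions 1–3 with $r(L)=Be^{-L/\tau}$ and $v\equiv\sigma^2$.*

*(i) Almost surely $\hat\theta_i\to\theta^*$, and $\theta_k\to\theta^*$ along the times outside surveys. The survey times are deterministic, and $O((\ln T)^{2d+10})$ of them precede $T$.*

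*(ii) Uniformly over plants and noises,*
$$E|\hat\theta_n-\theta^*|_H^2\le\frac{d\sigma+o(1)}{\Lambda\sqrt{2n}},\qquad R_T\le\Big(\frac{\Lambda+\Lambda^{-1}}{\sqrt2}+o(1)\Big)\Phi_T. \tag{8}$$

*(iii) For each fixed noise, $R_T=o(\Phi_T)$ uniformly over plants.*

*Proof.* See Appendix H.

*Remark 4.1.* The choice $\Lambda=1$ gives the upper bound in Theorem 4(ii). For a known horizon one takes $\Lambda$ large and stops probing early. Ergodicity is used only in part (iii). By Theorem 5(i), the improvement it brings can be as small as a factor $(\ln\ln T)^2$.

## V. Concluding Remarks

We have determined the minimax order of the loss of extremum seeking in terms of the settling rate of the plant and the averaging rate of the noise, provided $r^2=O(v)$. Under general bounded ergodic noise, the quasi-steady-state reduction underestimates this loss by an unbounded factor. For exponentially stable plants, waiting for the transient is optimal in order, and also in the leading constant as $M/\sigma\to\infty$.

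Three cases remain open: the exact constant for a fixed ratio $M/\sigma$, the regime in which $r^2/v$ is unbounded, and plants whose order is bounded in advance. Our hard plants have order $L$, which grows with the horizon. The results are asymptotic and concern the steady-state loss (2). The surveys are negligible in $T$ but expensive in $d$.

## Appendix: Proofs of the Results

### A. Proof of Lemma 1: decomposition of the output

Boundedness is clear. The variable $W_k$ is a fixed function of $U+k$ and of the array $\xi$ shifted by $k$. The rotation $U\mapsto U+1$ is ergodic, and the shift of an i.i.d. array is mixing. The product of an ergodic and a mixing transformation is ergodic [18], so $W$ is stationary and ergodic.

Define
$$F_{i,t}(g)=\frac{\bar g_t-\bar g_{[t]_{i+1}}}{\alpha_i}\quad(i<p),\qquad F_{p,t}(g)=\frac1{\alpha_p\sqrt K\,2^p}\sum_{j=1}^{2^p}g_{t-j}.$$
When these are inserted in (4), the levels $i<p$ telescope to $\bar g_k-\bar g_{[k]_p}$. The $K$ terms of level $p$ add up to $\bar g_{[k]_p}$. This proves (i).

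By Cauchy–Schwarz, level $p$ contributes at most $(L\alpha_p^2)^{-1}\sum_{k<T}u_k^2$ to $\sum F_{i,t}(u)^2$. For $i<p$, the functional $F_{i,t}(u)$ is either zero or
$$\frac1{L\alpha_i}\sum_{j=1}^{2^i}(u_{t-j}-u_{t-j-L}).$$
Its square is at most $2^{i+1}(L\alpha_i)^{-2}\sum_j(u_{t-j}^2+u_{t-j-L}^2)$. The windows for different $t$ are disjoint, so level $i$ contributes at most $2^{i+2}(L\alpha_i)^{-2}\sum_{k<T}u_k^2$. This proves (ii). ∎

### B. Proof of Lemma 2: comparison of two plants

We first derive an information bound. By the *data up to time $T$* we mean $U$, the seed, and the variables $Z_{i,t}$ with $-L<t\le T$. By Lemma 1(i), the data up to time $k$ determine $y_k$ and $\theta_k$ through formulas that do not involve $z$. Since $F_{i,t}(g)$ depends only on $z$ and earlier data, the density of the $Z_{i,t}$, given $U$ and the seed, is
$$\prod_{i,t}q\big(Z_{i,t}-F_{i,t}(g)\big).$$

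Differentiate with respect to the parameter while holding the data fixed, and let $u_k$ be the derivative of $g_k$. Suppose that $u_k$ is bounded, vanishes for $k<0$, and depends only on data up to time $k$. The logarithmic derivative of the density is
$$\mathcal S=-\sum_{i,t}F_{i,t}(u)\,\frac{q'}{q}(\xi_{i,t}).$$
Each coefficient is determined before time $t$, so the terms are centered and orthogonal. Lemma 1(ii) gives
$$E\mathcal S=0,\qquad E\mathcal S^2\le\kappa^{-2}E\sum_{k<T}u_k^2. \tag{A.1}$$
This holds conditionally on $U$, so $T$ may depend on $U$.

Now modify the controller so that it applies $0$ from the first time its proposed input would make $\sum_k|\theta_k|^2$ exceed $\mathcal E$. Let $\mathcal G$ be the event that this does not happen before $T$. On $\Sigma_0$, Markov's inequality gives $P(\mathcal G)\ge1-2R_T/\mathcal E\ge3/4$.

Move the parameter from $0$ to $z$ at unit speed. By (A.1), the derivative of $P(\mathcal G)$ is at most $\frac12E|\mathcal S|\le\sqrt{\mathcal E}/(2\kappa)$ in absolute value. The total change is at most $1/4$, so $P(\mathcal G)\ge1/2$ on $\Sigma_z$.

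On $\mathcal G$ the two controllers agree, and $\sum_{k<T}|\theta_k|^2\le T\varepsilon^2/4$. The triangle inequality then gives $\frac12\sum_{k<T}|\theta_k-z|^2\ge T\varepsilon^2/8$. This proves the first claim. Taking $\varepsilon^2=\frac14\min\{\kappa/\sqrt T,r(L)^2,1\}$ gives (6). ∎

### C. Proof of Theorem 3

*The balancing length.* Let $L_*$ be the least $L$ with $Tr(L)^2\le C_0\sqrt{Lv(L)T}$. For the lower bound, any $C_0>0$ may be used. Then $L_*\to\infty$ with $T$, and every $L<L_*$ satisfies
$$Tr(L)^2\ge Tr(L_*-1)^2\ge C_0\sqrt{L_*v(L_*)T/2}.$$
Since $Lv(L)$ is nondecreasing, it follows that
$$\Psi_T\asymp\sqrt{L_*v(L_*)T},\qquad Tr(L)^2\ge c\Psi_T\quad(L<L_*). \tag{A.2}$$
Also $\Psi_T\ge c\sqrt T$, and $\Psi_T=o(T)$ because $r(L)\to0$.

*Lower bound.* For $L=2^p$, take $K=1$ and
$$\alpha_i=\frac{\sqrt{v(L)}}{8b}\,2^{(i-p)/3},\qquad 0\le i\le p. \tag{A.3}$$
Since $\sum_{n\ge1}2^{-n/3}<4$, we get $W_k^2\le v(L)/2$ and $\kappa^2\asymp Lv(L)$.

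The noise is centered and uncorrelated at lags of $L$ or more. Its $n$-step average therefore has mean square at most $\frac12v(L)\min\{1,2L/n\}\le v(n)$, so Assumption 3 holds. Choose $p$ with $L<L_*\le2L$. Then (6) and (A.2) give $R_T^*\ge c\Psi_T$.

*Upper bound.* Write $L=L_*$ and $v=v(L_*)$. The minimality of $L_*$ and the condition $r^2\le C_0v$ give $L-1<Tv(L-1)$. Multiplying by $L-1$ shows that $L\le C\Psi_T$.

Put $\rho=B^{-2}/3$. By Lemma 7(i), a survey with fixed mesh, fixed dwell and $O(\ln T)$ trials finds $\bar\theta$ within $\rho$ of $\theta^*$, except with probability $1/T$. The survey and its failure cost $O(\ln T)$; on failure we project all inputs onto $\Theta$. On success, the ball of radius $2\rho$ about $\bar\theta$ lies in $\Theta$, and the eigenvalues of $\nabla^2\varphi$ on it are at least $1/B$.

Start from $\hat\theta_1=\bar\theta$ and run $n=\lceil T/(4L)\rceil$ rounds. In round $i$, hold $\hat\theta_i$ for $2L$ steps and then $\hat\theta_i+a_is_i$ for $2L$ steps. Here $s_i$ is uniform on $\{-1,1\}^d$, and $a_i^2=c\sqrt{v/i}$ with $c$ so small that $a_i\sqrt d\le\rho$. Average the last $L$ outputs of each hold, and let $\Delta_i$ be the second average minus the first. Let $\hat\theta_{i+1}$ be the projection of
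$$\hat\theta_i-\lambda_is_i\Delta_i/a_i,\qquad \lambda_i=4B/(i+i_0),$$
onto the ball of radius $\rho$ about $\bar\theta$.

Let $V_i$ be the expectation of $|\hat\theta_i-\theta^*|^2$ restricted to the success event. Since $r(L)^2\le C\sqrt{v/n}$, Lemma 7(ii) shows that the squared bias of $s_i\Delta_i/a_i$ is at most $C\sqrt{v/i}$. Its second moment on the success event is at most
$$C\big(V_i+a_i^2+(v+r(L)^2)/a_i^2\big)\le C\big(V_i+\sqrt{vi}\big).$$
For a large constant $i_0$, strong convexity and Young's inequality give
$$V_{i+1}\le\Big(1-\frac4{i+i_0}\Big)V_i+C\sqrt v\,i^{-3/2}.$$
Iterating, $V_i\le C(i^{-2}+\sqrt{v/i})$. Hence
$$R_T\le C\ln T+CL\sum_{i\le n}(V_i+a_i^2)\le C\big(\ln T+L+\sqrt{LvT}\big)\le C\Psi_T .$$
∎

### D. Proof of Theorem 4

*Step 1: adding a slow drift to the noise.* Fix $N\ge2$ and a multiple $D$ of $2^p$, and let $U$ be uniform modulo $D$. Let $\cdots<t_0\le0<t_1<\cdots$ be the times with $t+U\in D\mathbb Z$. Put
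$$\varepsilon^2=d\kappa/\sqrt D,\qquad \nu=N\kappa/\sqrt D .$$
Let $w_m$ be independent variables such that $w_m/\nu$ has density $q$, and set $\omega_k=w_m$ for $t_m\le k<t_{m+1}$.

We use the noise $W_k+\bar\omega_k$, where the bar is the moving average in (3). It is stationary and ergodic by the argument of Appendix A, with $w_m$ attached to time $t_m$ as one more level of the array. Equation (3) now holds with $g_k=\omega_k-z\cdot\theta_k$, and we regard the $w_m$ as additional parameters.

Let the coordinates of $b\sqrt d\,z/\varepsilon$ be independent with density $q$, so that $|z|\le\varepsilon$. Write $\mathcal R_t$ for the loss averaged over $z$. Let $\mu_0=0$, and for $m\ge1$ let $\mu_m$ be the conditional mean of $z$ given the data up to time $t_m$. With $\mathcal I_m=\{k\ge0:t_{m-1}\le k<t_m\}$, define
$$P_n=\frac{E|z-\mu_n|^2}{\varepsilon^2},\qquad J_n=\frac1{D\varepsilon^2}E\sum_{m=1}^n\sum_{k\in\mathcal I_m}|\theta_k-\mu_m|^2 .$$
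The inputs on $\mathcal I_m$ are functions of the data up to $t_m$, and $t_n\le nD$. Orthogonality therefore gives
$$\frac{2\mathcal R_{nD}}{d\kappa\sqrt D}\ge J_n+\sum_{m=2}^nP_m. \tag{A.4}$$

*Step 2: an inequality between probing and accuracy.* Fix $n\le N$. Let $\pi$ be the joint density of $z$, the relevant $w_m$, and the $Z_{i,t}$ up to time $t_n$, given $U$ and the seed. For $l=1,\ldots,d$, put
$$\mathcal D_l=\frac\partial{\partial z_l}+\sum_{m=1}^{n-1}\mu_{m,l}\frac\partial{\partial w_m}.$$
The coefficients depend only on the data, and $\pi$ is smooth and compactly supported in the parameters. Integration by parts gives
$$E\big[(z_l-\mu_{n,l})\,\mathcal D_l\ln\pi\big]=-1. \tag{A.5}$$

For $k\in\mathcal I_m$ we have $\mathcal D_lg_k=(\mu_{m-1}-\theta_k)_l$, which depends only on data up to time $k$. For $k<0$ the derivative is zero. Thus (A.1) applies. Since $\mu_m$ is a martingale, $\sum_mE|\mu_m-\mu_{m-1}|^2\le\varepsilon^2$, and so
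$$\Big(E\sum_{m\le n}\sum_{k\in\mathcal I_m}|\theta_k-\mu_{m-1}|^2\Big)^{1/2}\le\varepsilon\sqrt D\,\big(\sqrt{J_n}+1\big).$$

Sum (A.5) over $l$ and apply Cauchy–Schwarz. Bounding separately the contributions of the observations, the prior of $z$, and the prior of the drift, we obtain
$$d\le\varepsilon\sqrt{P_n}\Big(\frac{\varepsilon\sqrt D(\sqrt{J_n}+1)}\kappa+\frac{bd\sqrt I}\varepsilon+\frac{N\varepsilon\sqrt I}\nu\Big).$$
By the choice of $\varepsilon$ and $\nu$, this says
$$P_n\ge\big(\sqrt{J_n}+C_q\big)^{-2},\qquad C_q=1+(b+1)\sqrt I. \tag{A.6}$$

*Step 3: choice of the noise.* Fix $\delta\in(0,1)$. Choose $q$ with $I\le1+\delta$, by multiplying a Gaussian density by the square of a wide smooth cutoff and rescaling. Put $K_0=\lceil1024\delta^{-3}\rceil$ and $\bar L=\frac\tau4\ln T$. For large $T$, choose $p$ with $K_02^p\le(1-\delta)\bar L<2K_02^p$, and set
$$K=\Big\lfloor\frac{(1-\delta)\bar L}{2^p}\Big\rfloor,\qquad D=2^p\Big\lfloor\frac T{N2^p}\Big\rfloor,$$
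$$\alpha_p=(1-\delta)\sigma,\qquad \alpha_i=\frac{\delta\sigma}8\,2^{(i-p)/3}\quad(i<p).$$
Then $(1-\delta)^2\bar L\le L\le(1-\delta)\bar L$, and (5) gives
$$\kappa\ge\chi_\delta\,\sigma\sqrt{\bar L},\qquad \chi_\delta^2=\frac{(1-\delta)^2}{(1+\delta)\big((1-\delta)^{-2}+\delta\big)}.$$

For fixed $N$ we have $\kappa=O(\sqrt{\ln T})$, hence $\nu\to0$ and $\varepsilon=O((\ln T/T)^{1/4})=o(r(L))$. Thus the plants $\Sigma_z$ are admissible for large $T$.

Since $\sum_{i<p}\alpha_i\le\delta\sigma/2$, the noise eventually has mean square at most $\sigma^2$. Its amplitude is at most $M_\delta\sigma$, where $M_\delta=b(\sqrt{2K_0}+1)$ does not depend on $T$.

We prove both lower bounds with the constant $\chi_\delta$ when $M\ge M_\delta\sigma$. For smaller $M$, replace $\sigma$ by $M/M_\delta$. The theorem then holds with
$$\chi(m)=\sup_\delta\ \chi_\delta\min\{1,m/M_\delta\}.$$

*Step 4: known horizon.* The sequence $P_n$ is nonincreasing. By (A.4), (A.6) and the triangle inequality in the plane,
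$$\Big(\frac{2\mathcal R_{ND}}{d\kappa\sqrt D}\Big)^{1/2}\ge\Big(J_N+\frac{N-1}{(\sqrt{J_N}+C_q)^2}\Big)^{1/2}\ge\sqrt2\,(N-1)^{1/4}-C_q .$$
We have $\bar R_T\ge\mathcal R_{ND}$ and $d\kappa\sqrt{ND}\ge(\chi_\delta-o(1))\Phi_T$. Letting $T\to\infty$ and then $N\to\infty$ proves the lower bound in (i).

*Step 5: unknown horizon.* Suppose that one controller has $\bar R_t\le\frac s2\chi_\delta\Phi_t$ for all large $t$, where $s<2\sqrt2$. For each $N$ and large $T$, (A.4) gives
$$J_n+\sum_{m=2}^nP_m\le s\sqrt n,\qquad 2\le n\le N .$$
A diagonal argument yields infinite nonnegative sequences that satisfy this inequality and (A.6) for every $n\ge2$.

Let $\lambda=\liminf_n n^{-1/2}\sum_{m=2}^nP_m\le s$. Then $\limsup_n J_n/\sqrt n\le s-\lambda$. By (A.6), $\liminf_n\sqrt nP_n\ge1/(s-\lambda)$. Summing gives $\lambda\ge2/(s-\lambda)$, and in particular $\lambda<s$. Hence $s^2\ge4\lambda(s-\lambda)\ge8$, a contradiction.

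*Step 6: upper bounds.* Theorem 8 with $\Lambda=1$ completes (ii). For (i), run the algorithm until time $T/(2\Lambda^2)$ and then hold the projection of its current estimate onto $\Theta$.

By (8), the first part costs at most $(\frac12+\frac12\Lambda^{-2}+o(1))\Phi_T$. It contains $n\sim T/(2\Lambda^2\bar L)$ rounds, so the second part costs at most
$$(1+o(1))\,\frac T2\cdot\frac{d\sigma}{\Lambda\sqrt{2n}}=\big(\tfrac12+o(1)\big)\Phi_T .$$
Since $\Lambda$ is arbitrary, the proof is complete. ∎

### E. Proof of Theorem 5

Let $U$ be a Haar-distributed $2$-adic integer, so that $U\mapsto U+1$ is ergodic. For a positive, nonincreasing, summable sequence $\alpha_i$, put
$$W_k=\sum_{i\ge0}\alpha_i\,\xi_{i,[k]_i}.$$
This noise is bounded, stationary and ergodic as in Appendix A.

Fix $p$, and include the levels above $p$ in the data together with the seed. The proof of Lemma 2 is then unchanged, with $K=1$, $L=2^p$ and $\kappa^2\ge L\alpha_p^2/(5I)$.

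For (i), take $\alpha_i=c(i+1)^{-2}$ with $c$ so small that $|W_k|\le\sigma$. Let $p$ be the largest integer with $2^p\le\frac\tau8\ln T$. Then $Tr(L)^2\ge T^{3/4}$, and (6) gives the claim.

For (ii), take $\alpha_i=c2^{-\gamma i/2}$. The levels are uncorrelated, so for small $c$ an $n$-step average has mean square at most
$$\sum_i\alpha_i^2\min\{1,2^{i+1}/n\}\le\sigma^2n^{-\gamma},$$
and $|W_k|\le M$. Moreover $\kappa^2\ge cLv(L)$ for every $p$. Conclude as in Appendix C. ∎

### F. Proof of Theorem 6

Use the noise (A.3), for which $\kappa^2\asymp L$.

For (i), let $L$ be the largest power of two not exceeding $\frac\tau8\ln T$, and take $\varepsilon^2=cL/\sqrt T$. For (ii), let $L$ be a power of two with $L\asymp T^{a/(2\beta+1)}$, and take $\varepsilon=cL^{-\beta}$.

In both cases, for small $c$ and large $T$, we have $2\varepsilon\le\min\{r(L),1\}$ and $R_T^0\le\kappa^2/(32\varepsilon^2)$. Also $R_T^0=o(T\varepsilon^2)$. The first claim of Lemma 2 gives $\bar R_T\ge T\varepsilon^2/16$. ∎

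### G. Proof of Lemma 7

(i) Condition on the noise path and the earlier trials. A trial's contribution to $N\hat\varphi(\vartheta)$ is bounded by $C|\Gamma|$. Its conditional mean is $\varphi_L(x,\vartheta)+W_k$, where $x$ is the current state and $k$ is the reading time.

Apply the Azuma–Hoeffding inequality and a union bound over $|\Gamma|\le(3/\eta)^d$ points. Outside an event of the stated probability,
$$|\hat\varphi(\vartheta)-\varphi(\vartheta)-w|\le2\eta^3\qquad\text{for all }\vartheta\in\Gamma,$$
where $w$ is the average noise at the reading times and does not depend on $\vartheta$.

Some grid point lies within $\sqrt d\,\eta$ of $\theta^*$, so $\varphi(\bar\theta)-\varphi^*\le C\eta^2$. Assumption 2 gives $|\bar\theta-\theta^*|\le C\eta$. The constant $w$ cancels in second differences, and the bound on third derivatives gives $|\hat H-H|\le C\eta$.

(ii) The noise and $\zeta$ are $\mathcal F$-measurable, so their products with $s$ have conditional mean zero. In the Taylor expansion of $\varphi(\theta+aAs)$, the constant and quadratic terms are even in $s$ and also drop out. The linear term gives $aA\nabla\varphi(\theta)$, and the remainder is $O(a^3)$. Finally, $\varphi_n(x,\cdot)-\varphi$ is $r(L)$-Lipschitz for $n\ge L$, so the transient contributes $O(a\,r(L))$. ∎

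### H. Proof of Theorem 8

Unless stated otherwise, all error terms are uniform over plants and noises.

*Step 1: localization.* Let $\Omega_i$ be the event that the survey in force during round $i$ satisfies the conclusion of Lemma 7(i). For large $j$, survey $j$ fails with probability at most $e^{-cj^2}$. Hence $P(\Omega_i^c)=o(i^{-2})$.

Write $\tilde\theta_i=\hat\theta_i-\theta^*$. This error is always bounded, and for large $i$ it satisfies $|\tilde\theta_i|\le2\sqrt{\eta_j}$ on $\Omega_i$. The $e_i$ are bounded, so $a_i^2=O(i^{-1/2})$. The Borel–Cantelli lemma now gives the convergence in (i). The number of survey steps is at most $\sum_{j\le\log_2T}(j+2)^{2d+9}$.

For large $i$, on $\Omega_i$, the projection in step 3 of the algorithm is inactive. A reset replaces an error of size at least $\sqrt{\eta_j}-C\eta_j$ by one of size at most $C\eta_j$, so it decreases the $H$-norm of the error.

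*Step 2: the washout.* For $i\ge2$, $\zeta_i$ is the mean of $Y_1,\ldots,Y_{i-1}$. The usual recursion for a sum of squares gives
$$\sum_{i\le n}\Big(1-\frac1i\Big)e_i^2=\min_{w\in\mathbb R}\sum_{i\le n}(Y_i-w)^2. \tag{A.7}$$
By Step 1, $Y_i-\varphi^*$ differs by $o(1)$ in $L^2$ from an average of $m_i$ noise samples taken at deterministic times. Choosing $w=\varphi^*$ gives $ES_n\le(\sigma^2+o(1))n$.

Also,
$$\frac{e_i^2}{\sqrt{S_i}}\le2\big(\sqrt{S_{i+1}}-\sqrt{S_i}\big)+C\big(S_i^{-1/2}-S_{i+1}^{-1/2}\big).$$
Summing and using Jensen's inequality, we get
$$\sum_{i\le n}E\frac{e_i^2}{\sqrt{S_i}}\le(2\sigma+o(1))\sqrt n,\qquad Ea_i^2\le\frac{\Lambda\sigma+o(1)}{\sqrt{2i}}. \tag{A.8}$$

*Step 3: the estimation error.* Let $V_i=E|\tilde\theta_i|_H^2$. On $\Omega_i$ we have $A^2\nabla\varphi(\hat\theta_i)=\tilde\theta_i+o(|\tilde\theta_i|)$ and $|As_i|_H^2=d+o(1)$. Also $r(L_i)=o(i^{-1/4})$.

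By Lemma 7(ii), the increment of $\hat\theta_i$ in (7) has conditional mean
$$-\frac1{2i}\big(\tilde\theta_i+o(|\tilde\theta_i|)+o(i^{-1/4})\big).$$
Its squared $H$-norm is $(d+o(1))e_i^2/(2\sqrt2\,\Lambda i\sqrt{S_i})$. Fix $\delta\in(0,1/2)$. Using Step 1 for resets and failed surveys, we obtain for large $i$
$$V_{i+1}\le\Big(1-\frac{1-\delta}i\Big)V_i+\frac{G_i}i,\qquad G_i=\frac{(1+\delta)d}{2\sqrt2\,\Lambda}E\frac{e_i^2}{\sqrt{S_i}}+\frac\delta{\sqrt i}.$$
Iteration gives
$$V_{n+1}\le n^{\delta-1}\Big(C+(1+\delta)\sum_{i\le n}i^{-\delta}G_i\Big).$$
The weights $i^{-\delta}$ decrease, so summation by parts and (A.8) yield
$$\limsup_{n\to\infty}\sqrt n\,V_n\le\frac{1+\delta}{1-2\delta}\Big(\frac{(1+\delta)d\sigma}{\sqrt2\,\Lambda}+2\delta\Big).$$
Letting $\delta\to0$ proves the first bound in (8).

*Step 4: the loss.* By Taylor's formula and the symmetry of $s_i$, each step of round $i$ has expected loss at most
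$$\frac{1+o(1)}2\big(V_i+d\,Ea_i^2\big)+o(i^{-2})\le\frac{d\sigma(\Lambda+\Lambda^{-1})+o(1)}{2\sqrt{2i}} .$$
Before time $T$ there are $(1+o(1))T/\bar L$ rounds, each of length at most $(1+o(1))\bar L$, where $\bar L=\frac\tau4\ln T$. The surveys cost $o(\sqrt T)$. Summing proves the second bound in (8).

For a fixed noise, choose instead $w=\varphi^*+EW_0$ in (A.7). Since $m_i\to\infty$, the mean ergodic theorem gives $ES_n=o(n)$. Steps 2–4 then hold with $\sigma$ replaced by $0$, which proves (iii). ∎
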